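# When Is a Grace Period All You Need? The Exact Price of Individual Fairness When Customers Compare Notes

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Jaillet, Podimata, and Zhou (2024) call a seller fair if a customer who sees her predecessor accepted is rejected with probability at most $\alpha$, up to a failure probability $\delta$. Their *Grace Period* achieves this at a cost of about $\gamma=\log_{1-\alpha}\delta$ sales. Customers, however, hear about many purchases. What does fairness cost when each customer also knows the outcomes of $k$ earlier customers?

**Methodology/results:** For $m$ identical units and unknown demand, we determine the optimal loss, including its leading constant. There is a phase transition at $k=\alpha m$. Below it, a *Hidden Reserve* keeps the loss bounded as $\gamma$ grows. Above it, the optimal loss is an explicit fraction of $\gamma$. When customers see everything, the Grace Period is exactly optimal. We also show that any network revenue management algorithm can be made fair with $\delta=0$ and constant additional loss, for $k$ up to a constant times $\alpha m$.

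**Managerial implications:** The cost of fairness depends on how much customers can learn about the remaining inventory. If all sales are public, a grace period is the right tool. If fewer than an $\alpha$ fraction are visible, a few randomly placed early rejections can replace almost all of it.

## 1. Introduction

Consider a theater that stops selling discounted tickets at a random moment shortly before they would run out. A customer who knows only that the person ahead of her got one can be fairly confident of getting one too. Now suppose she has also read hundreds of posts from earlier buyers. She may deduce that the tickets are nearly gone, and the theater's assurance then no longer applies to her.

Jaillet, Podimata, and Zhou (2024), henceforth JPZ, introduced this customer-side view of fairness in revenue management (RM). Their survey indicates that shoppers react to posts and reviews, and to how many there are. Their definition conditions on a single outcome. We let the number of observed outcomes vary and find that it decides whether the Grace Period's loss is necessary.

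### 1.1 Main Contributions

**The Exact Price of Fairness.** Let $\kappa=\lim k/m$. Theorem 2 gives matching upper and lower bounds on the single-leg loss for every $\kappa$ (Table 1). JPZ prove an $O(\gamma)$ upper bound and give no lower bound for $\delta>0$.

*Table 1. Optimal single-leg loss for fixed $\alpha$ and $1\ll\gamma\ll m$.*

| Visibility | Optimal loss | Result |
|---|---|---|
| $\kappa<\alpha$ | $O(1)$ | Proposition 1 |
| $\kappa=\alpha$ | $o(\gamma)$ | Theorem 2 |
| $\alpha<\kappa<1$ | $(\Phi(\alpha,\kappa)+o(1))\gamma$, with $0<\Phi<1$ explicit | Theorem 2 |
| All earlier outcomes | $\gamma-O(1)$, attained by the Grace Period | Theorem 1 |

**"Hidden Reserve" Design.** The seller rejects a secret number of randomly chosen early customers and uses the saved units to stop gradually. Witnesses see only a sample of these rejections, so they cannot tell when the stock will run out.

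**Fairness without Failure in Networks.** JPZ argue that $\delta=0$ forces zero revenue. Their argument conditions on exactly one unit remaining, an event that customers may be unable to detect. In our model their conclusion holds when $k+1>\alpha m$ (Theorem 1). When $k$ is smaller by a constant factor, every algorithm on every network can be made fair with $\delta=0$ and additional loss $O(1/\alpha)$ (Theorem 3).

Appendix A discusses other related work.

## 2. Network Revenue Management Model & Preliminaries

There are $L$ resources with capacities $m_j\ge m$, and $n$ customer types. A type $i$ customer pays $r_i\in[0,\bar r]$ and uses $A_{ij}\in\{0\}\cup[A_{\min},A_{\max}]$ units of resource $j$, where $A_{\min}>0$. An online algorithm accepts or rejects each customer on arrival. It *oversells* if its acceptances exceed some capacity, and requests that cannot be served earn nothing. The arrival sequence is arbitrary but fixed in advance. All probabilities are over the algorithm's randomness.

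The *single-leg problem* has $m$ units and one type, with unit demand and unit price. An unknown number $N$ of customers arrive consecutively. An algorithm is then a random sequence $X_1,X_2,\ldots\in\{0,1\}$, where $1$ means acceptance. Its *loss* relative to first-come-first-serve is
$$\sup_N\Big(\min\{N,m\}-\mathbb E\min\Big\{m,\sum_{u\le N}X_u\Big\}\Big).$$

We write $a=-\ln(1-\alpha)$, $\ell=\ln(1/\delta)$ and $\gamma=\ell/a$.

## 3. Definition of Individual Fairness with Witnesses

**Definition 1.** An algorithm is *$(\alpha,\delta,k)$-fair* if the following hold for every arrival sequence and every type. Here $X_u$ is the decision on the $u$-th customer of that type.

- **(F1)** For all $v<u$, every set $W\subseteq\{1,\ldots,v-1\}$ of at most $k$ *witnesses*, and every outcome vector $x$,
$$\mathbb P(X_u=0\mid X_v=1,\ X_W=x)\le\alpha(u-v)$$
whenever the conditioning event has positive probability.
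- **(F2)** $\mathbb P(X_v=0,\ X_{v+1}=1)\le\alpha$ for all $v$.
- **(F3)** The algorithm oversells with probability at most $\delta$.

For $k=0$, (F1) and (F3) are the two properties verified in the proof of JPZ's Theorem 1, with distance $|u-v|$. We impose the conditional bound forward in time only. Together with (F2), it gives $\mathbb P(X_v=1,X_u=0)\le\alpha|u-v|$ in both orders. Our lower bounds use only (F3) and the case $u=v+1$ of (F1), so they apply to every distance that JPZ allow.

**Lemma 1.** *If (F1) holds for $u=v+1$ with $k+1$ witnesses, then it holds for all $u>v$ with $k$ witnesses.*

*Proof.* Let $E=\{X_v=1,X_W=x\}$. For $t\ge v$, the hypothesis gives $\mathbb P(X_{t+1}=1,E)\ge(1-\alpha)\mathbb P(X_t=1,E)$. Hence $\mathbb P(X_u=1\mid E)\ge(1-\alpha)^{u-v}\ge1-\alpha(u-v)$. ∎

### 3.1 Fairness toward Well-Informed Customers

JPZ's decreasing Grace Period accepts everyone at first and then stops at a geometric time. We tune it to accept the first $S$ customers, where
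$$\mathbb P(S\ge s)=\min\{1,\ \delta(1-\alpha)^{s-m-1}\},\qquad s\ge1.\tag{1}$$

**Theorem 1.** *Consider the single-leg problem.*

*(i) Among $(\alpha,\delta,\infty)$-fair algorithms, the Grace Period (1) maximizes expected revenue for every $N$. If $\gamma\le m$, its loss lies in $[\lfloor\gamma\rfloor-1/\alpha,\ \gamma]$.*

*(ii) If $k+1>\alpha m$, every $(\alpha,0,k)$-fair algorithm almost surely accepts nobody.*

*Proof.* Write $S=\sum_uX_u$.

(i) The event that $v$ is the $s$-th accepted customer is determined by $X_1,\ldots,X_v$. Summing (F1) over these histories gives $\mathbb P(S\ge s+1)\ge(1-\alpha)\mathbb P(S\ge s)$. By (F3), $\mathbb P(S\ge s)$ is therefore at most the right side of (1) for $s\le m$.

Expected revenue is at most $\sum_{s\le\min\{N,m\}}\mathbb P(S\ge s)$. The Grace Period is fair and attains both bounds. Its loss is $\sum_{t=1}^m(1-(1-\alpha)^{\gamma-t})_+$, which lies in the stated interval.

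(ii) Suppose that the largest possible value of $S$ is $\bar s\in[1,m]$. Put $t=\min\{k+1,\bar s\}$, so that $t/\bar s>\alpha$. For each $t$-set of customers, apply (F1) to the event that all of them are accepted, with $v$ the last of them and $u=v+1$. The last accepted customer is followed by a rejection and belongs to a fraction $t/S$ of the accepted $t$-sets. Summing over all $t$-sets gives
$$\frac t{\bar s}\,\mathbb E\binom St\le\alpha\,\mathbb E\binom St,$$
a contradiction. ∎

## 4. The "Hidden Reserve"

Sections 4 and 5 treat the single-leg problem in the regime
$$\alpha\text{ fixed},\qquad m\to\infty,\qquad k/m\to\kappa,\qquad\ell\to\infty,\qquad\ell/m\to0.\tag{2}$$
This includes the choice $\delta=1/m$ considered by JPZ.

**Definition 2 (Hidden Reserve).** Draw a pair $(H,Y)$ of nonnegative integers, allowing $Y=\infty$. Reject a uniformly random $H$-subset of $\{1,\ldots,m-1\}$, whose members we call *holes*. Accept all other customers up to number $m+Y$, and nobody afterward.

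This algorithm oversells only if $Y>H$, and its loss is at most $\mathbb EH$. Let $J$ be the number of holes among the first $k+1$ customers.

**Lemma 2.** *Suppose that $H\le\bar H$, where $1\le\bar H\le\alpha(m-k-3)$, and that*
$$\mathbb P(Y=y,\ J=j)\le\alpha\,\mathbb P(Y\ge y,\ J=j)\quad\text{for all finite }y\text{ and all }j.\tag{3}$$
*Then the Hidden Reserve satisfies (F1) and (F2).*

*Proof.* We verify the hypothesis of Lemma 1. Suppose first that $v\le m-2$. Given $(H,Y)$ and at most $k+2$ other outcomes, customer $v+1$ is a hole with probability at most $\bar H/(m-k-3)\le\alpha$. If $v=m-1$, the next customer is always accepted.

If $v=m+y$, then $X_v=1$ means $Y\ge y$, and witnesses numbered $m$ or higher add no information. Enlarge the set of remaining witnesses to a $(k+1)$-subset of $\{1,\ldots,m-1\}$; it suffices to prove the bound under this finer conditioning. Given $(H,Y)$, each pattern with $j$ holes has probability $\mathbb P(J=j\mid H)/\binom{k+1}j$. The required bound is thus (3).

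Finally, the event in (F2) requires $v$ to be a hole, which has probability at most $\bar H/(m-1)\le\alpha$. ∎

The hypergeometric likelihood $f(j\mid H)=\mathbb P(J=j\mid H)$ satisfies, whenever it is positive,
$$\frac{f(j\mid H+1)}{f(j\mid H)}=\frac{H+1}{H+1-j}\left(1-\frac{k+1-j}{m-1-H}\right).\tag{4}$$
So an extra hole leaves any observation at least about $1-\kappa$ times as likely, while fairness asks for a factor $1-\alpha$. This comparison is the source of the threshold.

**Proposition 1.** *If $\kappa<\alpha$ in (2), there are $(\alpha,\delta,k)$-fair algorithms with loss at most $(1-\alpha)/(\alpha-\kappa)+o(1)$.*

*Proof.* Fix $\kappa_1\in(\kappa,\alpha)$. Put $\rho=(1-\alpha)/(1-\kappa_1)$ and $\bar H=\lceil\log_\rho\delta\rceil=o(m)$. Draw $G$ with $\mathbb P(G\ge t)=\rho^t$. Set $(H,Y)=(G,G)$ if $G\le\bar H$, and $(H,Y)=(\bar H,\infty)$ otherwise. Then (F3) holds.

For large $m$, (4) gives $\mathbb P(G=t+1,J=j)\ge(1-\alpha)\mathbb P(G=t,J=j)$ for all $t$ and $j$. Summing the geometric series yields (3). The loss is at most $\mathbb EG=(1-\alpha)/(\alpha-\kappa_1)$. Now let $\kappa_1\downarrow\kappa$. ∎

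## 5. Optimal Revenue Loss under Partial Transparency

For $0<\kappa<1$, let
$$D(q)=q\ln\frac q\kappa+(1-q)\ln\frac{1-q}{1-\kappa},\qquad b=D(0)=-\ln(1-\kappa).$$
The function $D$ decreases from $b$ to $0$ on $[0,\kappa]$. Define a continuous nondecreasing function $\psi$ by
$$\psi(D(q))=\ln\frac{1-q}{1-\kappa}\qquad(0\le q\le\kappa),$$
with $\psi(s)=0$ for $s<0$ and $\psi(s)=b$ for $s>b$.

If $\kappa>\alpha$, then $s_*=D\big(\frac{\kappa-\alpha}{1-\alpha}\big)$ satisfies $\psi(s_*)=a$. Let $\eta>s_*$ be the solution of
$$\int_{s_*}^{\eta}\frac{ds}{(a+s-\psi(s))_+}=\ln\frac{a+\eta}{s_*},\tag{5}$$
where $1/0=\infty$. Lemma 3 in Appendix B shows that it exists and is unique.

**Theorem 2.** *In the regime (2), the smallest loss of an $(\alpha,\delta,k)$-fair algorithm is $(\Phi(\alpha,\kappa)+o(1))\,\gamma$, where*
$$\Phi(\alpha,\kappa)=\begin{cases}0,&\kappa\le\alpha,\\ a/(a+\eta),&\alpha<\kappa<1,\\ 1,&\kappa=1.\end{cases}$$

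**Remark 1.** For $\alpha=0.05$ and $\kappa=0.1$, numerical integration gives $\Phi\approx0.58$. The lower bound uses only the revenue at $N=m$. Hence, for $\delta=1/m$, a competitive-ratio loss of order $(\log m)/m$, as in JPZ, is unavoidable for every $\kappa>\alpha$.

*Proof Sketch.* Measure counts in units of $\ell$. Suppose that with probability $\delta^{1-z}$ the seller is still accepting $x\ell$ customers past $m$. Unless it oversells, it has made at least $x\ell$ holes. A customer may find only a fraction $q<\kappa$ of them, and so conclude that the stock is nearly gone. The failure probability $\delta$ can absorb such observations only when $xD(q)\ge z$. To reassure everyone else, the seller must put enough probability on still larger reserves. This forces $z$ to grow at least as fast as the solution of
$$z'(x)=\psi\big(z(x)/x\big)-a.\tag{6}$$
A loss of $h\ell$ corresponds to the initial condition $z(h)=1-ah$. It is attainable when the solution stays below $1$, and impossible when the solution exceeds $1$. Equation (5) describes the critical case. Appendix B gives the full proof.

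## 6. Extension: Network Revenue Management with $\delta=0$

**Theorem 3.** *There are constants $c_0,C>0$, depending only on $n,L,A_{\min},A_{\max}$, with the following property. If $k+1/\alpha\le c_0\alpha m$, any online algorithm $\mathcal A$ that never oversells can be converted into an $(\alpha,0,k)$-fair algorithm. On every arrival sequence, the conversion lowers expected revenue by at most $C\bar r/\alpha$.*

**Remark 2.** By Theorem 1(ii), the range of $k$ is optimal up to a constant factor. For fixed $\alpha$, the conversion preserves the $O(1)$ regret of Vera and Banerjee (2021) and the $O(\sqrt T)$ regret of dual descent (Balseiro et al. 2023). JPZ's corresponding bounds at $\delta=1/T$ are $O(\log T)$ and $O(T^{2/3}\log T)$.

Put $w=\lceil2/\alpha\rceil$, $c=\lceil A_{\max}/A_{\min}\rceil$ and $M=\lfloor m/(ncwA_{\max})\rfloor$.

**Algorithm HR-Enhanced-$\mathcal A$.**

1. *Tracking.* Simulate $\mathcal A$ on its own virtual inventory. Cut each type's customers into segments, ending a segment after each customer independently with probability $\alpha/2$. A segment is *passed* if, before it starts, fewer customers of its type have been passed than $\mathcal A$ has accepted. Otherwise it is *dropped*, and its customers are rejected.

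2. *Booking.* Cut each type's passed customers into blocks of $w$. Book the first block at the outset, and each later block when the first customer of the preceding block arrives. A block is *regular* if its full demand fits in the capacity not yet booked by regular blocks. Otherwise it is *late*, as are all later blocks of that type.

3. *Slots.* Give each resource $ncM$ slots. The $s$-th regular block using the resource occupies its $s$-th slot, if that slot exists. Divide the slots into lanes of size $M$, and give each type $c$ lanes of each resource.

4. *Picks.* Each type $i$ independently draws in advance a number $G_i$ with $\mathbb P(G_i\ge t)=(3/4)^t$, and independent picks $\xi_{i,1},\xi_{i,2},\ldots$. A pick consists of one independent uniform slot from each of the type's $cL$ lanes. The first $G_i$ picks are *active*. A slot is *hit* if an active pick contains it.

5. *Status.* A regular block is *open* if none of its slots is hit. The $t$-th late block of type $i$ is open if $\xi_{i,t}$ is active and disjoint from that type's later active picks. All other blocks are *closed*.

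6. *Decisions.* Reject everyone in a closed block. Accept everyone in an open block whose successor is open. In an open block whose successor is closed, accept the first $U$ customers, with $U$ drawn independently and uniformly from $\{1,\ldots,w\}$.

Each open late block is paid for by the slots that it withholds in secret. Appendix C proves Theorem 3.

## 7. Discussion

In the single-leg problem, the Grace Period is optimal when all earlier outcomes are public, and it has the right order of loss exactly when $\kappa>\alpha$. The constant $\Phi$ refers to worst-case demand, and knowledge of the demand distribution may lower it. For $\delta=0$, we locate the largest tolerable $k$ between $c_0\alpha m-1/\alpha$ and $\alpha m$, but we do not determine its leading constant.

## References

- Arsenis M, Kleinberg R (2022) Individual fairness in prophet inequalities. *EC*.
- Balseiro S, Lu H, Mirrokni V (2023) The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*.
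- Dwork C, Hardt M, Pitassi T, Reingold O, Zemel R (2012) Fairness through awareness. *ITCS*.
- En C, Faenza Y, Lodi A, Muñoz G (2026) Fair online resource allocation. arXiv:2606.18679.
- Gupta S, Kamble V (2021) Individual fairness in hindsight. *JMLR*.
- Ishai Y, Sahai A, Wagner D (2003) Private circuits: Securing hardware against probing attacks. *CRYPTO*.
- Jaillet P, Podimata C, Zhou Z (2024) Grace period is all you need: Individual fairness without revenue loss in revenue management. arXiv:2402.08533.
- Kalai A, Vempala S (2005) Efficient algorithms for online decision problems. *JCSS*.
- Kamenica E, Gentzkow M (2011) Bayesian persuasion. *American Economic Review*.
- Raghavan P, Snir M (1994) Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*.
- Sinclair S, Jain G, Banerjee S, Yu CL (2021) Sequential fair allocation: Achieving the optimal envy-efficiency tradeoff curve. arXiv:2105.05308.
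- Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Science*.

## Appendix A. Other Related Work

**Individual Fairness.** The closest work is JPZ, to whom the conditional criterion and the Grace Period are due. Lipschitz fairness originates with Dwork et al. (2012). Online notions of individual fairness appear in Gupta and Kamble (2021), Arsenis and Kleinberg (2022), and En et al. (2026). Sinclair et al. (2021) obtain a tight tradeoff between envy and waste for divisible goods. To our knowledge, none of these varies the number of outcomes a customer observes.

**Limited Observation.** An observer of $k$ outcomes resembles the probing adversary of Ishai et al. (2003). Designing randomness to control a posterior is the viewpoint of Kamenica and Gentzkow (2011). Section 6 borrows two familiar devices: randomized lazy updating (Kalai and Vempala 2005) and random replacement in caching (Raghavan and Snir 1994).

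## Appendix B. Supplementary Material for Section 5

### B.1 The Differential Equation

Put $h^*=1/(a+\eta)$ if $\alpha<\kappa<1$, and $h^*=0$ if $\kappa=\alpha$. Since $\psi'(D(q))=1/((1-q)|D'(q)|)$, the function $\psi$ is locally Lipschitz on $(0,\infty)$. For $0<h<1/a$, let $z_h$ be the solution of (6) with $z_h(h)=1-ah$, continued while it is positive.

**Lemma 3.** *For $\alpha<\kappa<1$, equation (5) has a unique solution $\eta>s_*$. For $\alpha\le\kappa<1$:*

*(i) If $h<h^*$, then $z_h$ exceeds $1$.*

*(ii) If $h>h^*$, there are $a'\in(0,a)$, $\bar x>h$ and a $C^1$ function $z$ on $[h,\bar x]$ such that*
$$z(h)=1-a'h,\qquad z'=\psi(z/x)-a',\qquad\max z<1,\qquad z(\bar x)<0.$$

*Proof.* A bounded solution reaches $0$, since otherwise $z/x\to0$ and $z'\to-a$. If $\kappa=\alpha$, then $\psi\le a$, so $z_h$ never increases.

Let $\kappa>\alpha$. The ratio $s=z_h/x$ starts at $s_0=1/h-a$ and satisfies $xs'=-\Delta(s)$, where $\Delta(s)=a+s-\psi(s)$. We have $\Delta>0$ on $(0,s_*]$, and $z_h$ increases exactly when $s>s_*$. Thus $z_h$ never increases if $s_0\le s_*$. If $s_0>s_*$, we claim that
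$$\sup z_h=Z(s_0):=\frac{s_*}{a+s_0}\exp\int_{s_*}^{s_0}\frac{ds}{\Delta(s)_+}.$$
If $\Delta>0$ on $[s_*,s_0]$, this follows by separating variables. Otherwise $s$ cannot cross a zero of $\Delta$, so $z_h$ is unbounded, and the integral diverges because $\Delta$ is Lipschitz.

The map $Z$ is continuous into $(0,\infty]$, and $Z(s_*)<1$. It is strictly increasing where finite, because $\Delta(s)<a+s$. For small $h$, the solution has slope $b-a$ until $x=(1-bh)/a$, where it equals $b(1-bh)/a>1$. Hence $Z(\eta)=1$ for a unique $\eta$, which is (5). This also proves (i).

For $h>h^*$, we have shown that $z_h$ stays below $1$ and reaches $0$. Choose $x_1$ with $z_h(x_1)>0$ and $\psi(z_h(x_1)/x_1)<a/2$. By continuous dependence, for $a'<a$ close to $a$ the perturbed solution stays below $1$ on $[h,x_1]$ and satisfies the same inequalities at $x_1$. Afterward its slope is at most $a/2-a'<0$. This proves (ii). ∎

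### B.2 Proof of Theorem 2: Upper Bound

Proposition 1 covers $\kappa<\alpha$, and Theorem 1 covers $\kappa=1$. Let $\alpha\le\kappa<1$, fix $h\in(h^*,1/a)$, and take $z,a',\bar x$ from Lemma 3(ii).

*The algorithm.* Put $H_0=\lceil h\ell\rceil$, $H_1=\lfloor\bar x\ell\rfloor$ and $\bar H=\lceil H_1/\kappa\rceil$. Define weights on $\{0,\ldots,H_1\}$ by $p(0)=1$ and
$$\ln\frac{p(y+1)}{p(y)}=\begin{cases}-a',&y<H_0,\\ z'(y/\ell),&H_0\le y<H_1.\end{cases}$$
With probability $1-\delta$, draw $Y$ proportionally to $p$ and set $H=\max\{Y,H_0\}$. With probability $\delta$, set $Y=\infty$ and draw $H$ uniformly from $\{0,\ldots,\bar H\}$. Then (F3) holds.

Uniformly for $y\ge H_0$, we have $\ln p(y)=\ell(z(y/\ell)-1+o(1))$. Since $\max z<1$, these weights are exponentially small in $\ell$. Therefore $\sum_yp(y)=\Theta(1)$ and $\mathbb EH=h\ell+O(1)$. By Lemma 2, it remains to check (3).

*Unlikely observations.* Because $\bar H=O(\ell)=o(m)$, Stirling's formula gives
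$$f(j\mid H)=\exp\big(-H\,D(j/H)+o(\ell)\big)\tag{7}$$
uniformly for $0\le j\le H\le\bar H$. Write $\sigma(y)=\mathbb P(Y=y,J=j)$. We may assume $j\le H_1$, since otherwise $\sigma$ vanishes at every finite $y$.

Taking $H=\lceil j/\kappa\rceil$ in (7) shows that $\alpha\,\mathbb P(Y=\infty,J=j)\ge\tau$, for some $\tau=e^{-\ell-o(\ell)}$ independent of $j$. Thus (3) holds whenever $\sigma(y)\le\tau$.

*The remaining observations.* Fix $a''\in(a',a)$ and an integer $t$ with $\sum_{i=0}^te^{-a''i}\ge1/\alpha$. We claim that, for large $m$,
$$\sigma(y)\ge e^{-a''t}\tau\quad\Longrightarrow\quad y<H_1\ \text{ and }\ \sigma(y+1)\ge e^{-a''}\sigma(y).\tag{8}$$
For $y<H_0$, the ratio $\sigma(y+1)/\sigma(y)$ equals $e^{-a'}$.

For $y\ge H_0$, put $x=y/\ell$ and $q=j/y$. The hypothesis of (8) and (7) give $D(q)\le z(x)/x+o(1)$. This excludes $y=H_1$, because $z(\bar x)<0$. It also gives
$$\frac{1-q}{1-\kappa}\le\exp\big(\psi(z(x)/x)+o(1)\big).$$
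For $q\le\kappa$ this follows from the uniform continuity of $\psi$, and for $q>\kappa$ from $\psi\ge0$. Since $1-j/(y+1)\le1-q+1/y$, equation (4) now yields
$$\ln\frac{\sigma(y+1)}{\sigma(y)}\ge z'(x)-\psi(z(x)/x)-o(1)=-a'-o(1).$$
All error terms are uniform in $y$ and $j$, so (8) follows.

If $\sigma(y)>\tau$, applying (8) $t$ times gives $\sum_{i=0}^t\sigma(y+i)\ge\sigma(y)/\alpha$, which implies (3). Finally, let $h\downarrow h^*$ and note that $h^*\ell=\Phi\gamma$. ∎

### B.3 Proof of Theorem 2: Lower Bound

Let $\alpha<\kappa<1$. Suppose that, along a subsequence, fair algorithms have loss at most $R\ell$, where $0<R<h^*$. Let $H_v$ be the number of rejections among the first $v$ customers.

*Step 1: Random witnesses.* Sample each customer independently with probability $\kappa_m=k/m-(\ell/m)^{1/4}$, which tends to $\kappa$. By Hoeffding's inequality, more than $k$ of the first $m+O(\ell)$ customers are sampled with probability at most $\varepsilon=e^{-\Omega(\sqrt{m\ell})}=e^{-\omega(\ell)}$.

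Let $B(j\mid H)=\binom Hj\kappa_m^j(1-\kappa_m)^{H-j}$ and
$$Q(v,j)=\mathbb E\big[X_v\,B(j\mid H_v)\big].$$
This is the probability that $v$ is accepted and exactly $j$ sampled predecessors are rejected. Averaging (F1) over the sample gives $Q(v+1,j)\ge(1-\alpha)Q(v,j)-\varepsilon$. Hence, for $v+t\le m+O(\ell)$,
$$Q(v+t,j)\ge e^{-at}Q(v,j)-\varepsilon/\alpha.\tag{9}$$

*Step 2: Two inequalities.* For real $x>0$ and $0\le j\le\kappa x$, define
$$F(x,j)=1+\liminf\ell^{-1}\ln Q(m+\lfloor x\ell\rfloor,\lfloor j\ell\rfloor)\le1,\qquad\Lambda(x,j)=xD(j/x).$$
By (9),
$$F(x+t,j)\ge F(x,j)-at.\tag{10}$$

Unless the algorithm oversells, $H_{m+y}\ge y$. For integers $j\le j'\le y$, the ratio $B(j'\mid H)/B(j\mid H)$ is nondecreasing in $H\ge y$. Therefore
$$Q(m+y,j')\ge\big(Q(m+y,j)-\delta\big)\frac{B(j'\mid y)}{B(j\mid y)}.$$
When $F(x,j)>0$, the term $\delta$ is negligible. Stirling's formula then gives
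$$F(x,j')\ge F(x,j)+\Lambda(x,j)-\Lambda(x,j')\quad\text{if }F(x,j)>0\text{ and }j\le j'\le\kappa x.\tag{11}$$

Call a pair $(x,z)$ of positive numbers *certified* if $F(x,j)\ge z-\Lambda(x,j)$ for every $j\in[0,\kappa x]$ with $\Lambda(x,j)<z$. Lowering $z$ preserves this property. Taking $j=\kappa x$ shows that every certified pair has $z\le1$.

*Step 3: A first certified pair.* The loss at $N=m$ is $\mathbb EH_m$. By Markov's inequality, $\mathbb P(H_m\le R\ell+1)\ge1/(R\ell+1)$. On this event, consider the last acceptance among the first $m$ customers. By the pigeonhole principle, there are integers $r_m,h_m\ge0$ with $r_m+h_m\le R\ell+1$ and
$$\mathbb P(X_{m-r_m}=1,\ H_{m-r_m}=h_m)\ge e^{-o(\ell)}.$$
Pass to a subsequence on which $r_m/\ell\to r$ and $h_m/\ell\to h$, and define $F$ along it.

If $h>0$, then (9) gives $F(h,j)\ge1-a(r+h)-\Lambda(h,j)$ for all $j\le\kappa h$. If $h=0$, it gives $F(t,0)\ge1-a(r+t)>0$ for small $t>0$, and then (11) certifies $(t,1-a(r+t))$. In both cases there are $0<x_0\le R'<h^*$ such that $(x_0,1-aR')$ is certified.

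*Step 4: Propagation.* Let $(x,z)$ be certified, and let $t>0$ satisfy $\zeta:=z-at>0$. We claim that
$$\big(x+t,\ \zeta+t\,\psi(\zeta/x)\big)\quad\text{is certified.}\tag{12}$$
Let $j_0$ be the least $j\in[0,\kappa x]$ with $\Lambda(x,j)\le\zeta$. For $j\in(j_0,\kappa x]$, (10) gives $F(x+t,j)\ge\zeta-\Lambda(x,j)>0$. Apply (11) and let $j\downarrow j_0$. For every $j'\in(j_0,\kappa(x+t)]$ we obtain
$$F(x+t,j')\ge z^+-\Lambda(x+t,j'),\qquad z^+:=\zeta+\Lambda(x+t,j_0)-\Lambda(x,j_0).$$

If $\Lambda(x,j_0)=\zeta$, then $z^+=\Lambda(x+t,j_0)$, so no $j'\le j_0$ needs checking. Otherwise $j_0=0$ and $\Lambda(x,0)<\zeta$, and the inequality for $j'=0$ follows directly from (10). So $(x+t,z^+)$ is certified.

Finally, $\Lambda$ is convex in its first argument, and
$$\partial_x\Lambda(x,j_0)=\ln\frac{1-j_0/x}{1-\kappa}=\psi(\zeta/x).$$
Thus $z^+\ge\zeta+t\psi(\zeta/x)$, which proves (12).

*Step 5: The contradiction.* Define
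$$z_0=1-aR',\qquad z_{i+1}=z_i-at+t\,\psi\!\left(\frac{z_i-at}{R'+it}\right).$$
Since $x_0\le R'$ and $\psi$ is nondecreasing, (12) certifies $(x_0+it,z_i)$ as long as the preceding iterates exceed $at$.

This recursion is an Euler scheme for (6). As $t\downarrow0$, it converges uniformly to $z_{R'}$ on every compact interval where that solution is positive. By Lemma 3(i), some certified $z_i$ exceeds $1$ when $t$ is small. This is a contradiction.

*The case $\kappa=1$.* The optimal loss is nondecreasing in $k$, so it suffices to show that $\eta\to0$ as $\kappa\uparrow1$. For fixed $\theta>1$ and $1-q=\theta(1-\kappa)$, we have $D(q)\le\theta(1-\kappa)\ln\theta\to0$, while $\psi(D(q))=\ln\theta$. Hence $\psi(s)\to\infty$ for each fixed $s>0$. Eventually $\Delta(s)<0$, which forces $\eta<s$. ∎

## Appendix C. Supplementary Material for Section 6

**Lemma 4.** *Fix a type and a set $\mathcal S$ of at most $K<M$ slots. Condition on which slots of $\mathcal S$ this type's active picks hit. Then they hit any given slot outside $\mathcal S$ with probability at most $(4K+3)/(M-K)$.*

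*Proof.* Let $E$ be the conditioning event, let $G$ be the number of active picks, and put $\pi_t=\mathbb P(G=t\mid E)$. If $t$ picks produce $E$, then at most $K$ of them suffice to produce it. Deleting a uniformly random pick therefore preserves $E$ with probability at least $1-K/t$. It follows that
$$(t-K)\,\pi_t\le\tfrac34\,t\,\pi_{t-1}.$$
Summing over $t\ge1$ gives $\mathbb E[G\mid E]-K\le\frac34(\mathbb E[G\mid E]+1)$, so $\mathbb E[G\mid E]\le4K+3$.

Each of the type's lanes has at least $M-K$ slots outside $\mathcal S$. They are exchangeable given $E$, and at most $G$ of them are hit. ∎

*Proof of Theorem 3.* Put $K=cL(2k+3)$. Since $w\le3/\alpha$, we can choose $c_0$ so that $M\ge\max\{40cLK,\ 6cL/\alpha\}$. We condition throughout on the randomness of $\mathcal A$. In Parts 1 and 2 we also condition on Step 1, which fixes the blocks and their slots.

*Part 1: No overselling.* Suppose that $\nu$ late blocks are open. Their picks are disjoint, so they contain $c\nu$ distinct slots of resource $j$. Let $e$ of these slots be unoccupied.

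Regular blocks book at most $m_j-ewA_{\max}$ units of $j$. This is immediate if $e=0$. If $e>0$, it holds because at most $ncM-e$ regular blocks use $j$.

The other $c\nu-e$ slots belong to distinct closed regular blocks, each of which booked at least $wA_{\min}$ units. Open regular blocks therefore use at most
$$m_j-c\nu wA_{\min}\le m_j-\nu wA_{\max}$$
units. This leaves room for all the open late blocks.

*Part 2: Fairness between passed customers.* Let $v$ be a passed customer of type $i$, with at most $k+1$ witnesses. Condition on her block being open. For each witness in an earlier block, condition also on that block's status, its variable $U$, and its successor's status. This involves at most $2k+3$ blocks. We show that the block after $v$'s is then closed with probability $p\le1/2$.

Suppose first that this next block is regular. Then so are all the blocks we conditioned on. Reveal which of their at most $K$ slots are hit. The types remain independent, and the next block occupies at most $L$ other slots. Lemma 4 gives $p\le L(4K+3)/(M-K)\le1/2$.

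Suppose instead that the next block is the $(t+1)$-st late block, where $t\ge0$. Since $v$'s block is open, $G_i\ge t$. Condition on this event, on $\xi_{i,1},\ldots,\xi_{i,t}$, and on all draws of other types. Then $G_i-t$ and the remaining picks form a fresh copy of Step 4. The observed statuses depend only on which slots of a fixed set $\mathcal S$ this copy hits, where $|\mathcal S|\le K$. Reveal these hits.

If some slot of $\mathcal S$ is hit by the copy, then $G_i>t$. Otherwise $G_i=t$ has conditional probability
$$1-\tfrac34\,\mathbb P(\text{a pick misses }\mathcal S)\le\tfrac14+K/M.$$
Given also $G_i>t$ and $\xi_{i,t+1}$, the later picks form a fresh copy conditioned only on its hits in $\mathcal S\setminus\xi_{i,t+1}$. Applying Lemma 4 to the $cL$ slots of $\xi_{i,t+1}$ gives
$$p\le\frac14+\frac KM+\frac{cL(4K+3)}{M-K}\le\frac12.$$

Witnesses in $v$'s own block are accepted whenever $v$ is, so they add no information. Customer $v$ is accepted with probability at least $1-p$. She is accepted and the next passed customer is rejected with probability $p/w$. The conditional rejection probability is therefore at most $p/(w(1-p))\le\alpha/2$.

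*Part 3: Conditions (F1) and (F2).* If $v$ is accepted and $v+1$ is rejected, then either a segment ends at $v$ or both customers are passed. The first event has probability $\alpha/2$, independently of all decisions up to $v$. The second contributes at most $\alpha/2$, by Part 2 averaged over Step 1. Lemma 1 now gives (F1).

If $v$ is rejected and $v+1$ is accepted, then either a segment ends at $v$, or $v$'s block is closed and its successor is open. In the latter case, a slot of her regular block is hit, or the pick of her late block meets a later active pick. Since $\mathbb EG_i=3$, this has probability at most $3cL/M\le\alpha/2$. Thus (F2) holds.

*Part 4: Revenue.* Suppose that $\mathcal A$ accepts $\nu_1$ customers of some type and rejects $\nu_0$. A passed segment starts only when fewer than $\nu_1$ customers have been passed. A dropped segment starts only when at most $\nu_0$ have been dropped. Segment lengths are memoryless, so each count overshoots its fixed level by at most $2/\alpha$ in expectation. Summed over types, the expected shortfall of passed customers relative to $\mathcal A$ is at most $2n/\alpha$. The total excess $V$ likewise has $\mathbb EV\le2n/\alpha$.

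It remains to count the passed customers who are rejected. The expected number of closed regular blocks is at most the expected number of hit slots, which is at most $3ncL$. Each shortened regular block precedes either a closed regular block or its type's first late block. Regular blocks thus contribute $O(w)$ rejections in expectation.

If type $i$ has a late block, then some resource $j$ that it uses has fewer than $wA_{\max}$ unbooked units. At most $2w$ booked customers of each type fail to arrive. Hence the customers in regular blocks demand more than $m_j-(2n+1)wA_{\max}$ units of $j$. All passed customers together demand at most $m_j+A_{\max}V$ units. So at most $c((2n+1)w+V)$ type $i$ customers lie in late blocks.

Each of these terms is $O(1/\alpha)$ in expectation, and each lost customer costs at most $\bar r$. ∎
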